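# OPTIMAL CONVERGENCE RATES FOR PROBABILISTIC CONSTRAINTS THAT ARE CONVEX OR SMOOTH IN THE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an optimization problem with a probabilistic constraint can be solved from $N$ samples when the decision space is arbitrary and the uncertainty has an $s$-Hölder density on $\mathbb R^d$. Accuracy is measured in the probability level and in the worst case. The sets of feasible realizations lie in a fixed cube. They are either bounded by a fixed number of uniformly $C^r$ hypersurfaces with $r>1$, or convex, which counts as $r=2$. For $d>r+1$ we prove three theorems. (1) A multilevel kernel density estimator, which treats finer details of the constraint with larger bandwidths, has error $O(N^{-\gamma})$, where
$$\gamma=\min\Big\{\frac{r(s+1)}{r(2s+1)+d-1},\ \frac{s+r}{2s+d}\Big\}.$$
A factor $\log N$ is added when the two fractions coincide. (2) On Hölder balls of sufficiently large radius, no method has an error of smaller order than $N^{-\gamma}$. (3) One bandwidth suffices for this exponent if $d\le 2r+1$. If $d>2r+1$, every fixed integrable kernel with any deterministic bandwidth matrix loses a power of $N$.

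**Keywords.** Chance constraints; Kernel density estimation; Minimax rates; Convex sets; Multilevel methods.

**2020 Mathematics Subject Classification.** 90C15, 62G07, 62C20.

## 1. Introduction and Motivation

A probabilistic constraint requires a decision to satisfy a random system of inequalities with a prescribed probability; see [1, 2]. In optimal control the decision is a function, and there may be infinitely many inequalities; see, e.g., [3]. If only a sample of the uncertainty is available, the probability has to be estimated. For the Monte Carlo approximation we refer to [4], and for stability under changes of the distribution to [5]. Smoothed approximations were studied in [6], and kernel density estimators (KDE) were applied to flow networks in [7].

Schuster [8] considered the convergence of KDE approximated problems with a decision in a Banach space and an uncertainty in $\mathbb R^d$. He asked how the speed of this convergence is related to the speed of the KDE, and how kernel and bandwidth should be chosen. The difficulty is that the probability must be estimated uniformly in the decision. This does not follow from convergence for each decision, so the constraints must be restricted in some way. We restrict only their dependence on the uncertainty, which is to be convex or smooth. Nothing is assumed about their dependence on the decision, and no result of [8] is used.

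The Monte Carlo error is well understood in this setting. For sets with $C^r$ boundary, and for convex sets with $r=2$, its order is $N^{-1/2}$ if $d<r+1$. This remains true up to a logarithm if $d=r+1$, while for $d>r+1$ the order is $N^{-r/(d+r-1)}$; see [9, 10, 11, 12], and [13] for general function classes. Smoothing can restore the order $N^{-1/2}$ for certain classes on which the empirical process fails to converge [14, 15], but these results do not reach the range $d>r+1$. Minimax rates for smooth densities are known when the test functions fill a Sobolev or Besov ball [16, 17]. Embedding indicator functions into such a ball yields only the exponent $(s+1)/(2s+d)$. To our knowledge, the optimal rate for a smooth density was not known for $d>r+1$, even for the classical distance given by the largest deviation over convex sets.

We find this rate. It is faster than both rates just mentioned, and for $d>2r+1$ it is not attained by any ordinary KDE. For convex constraints the picture is as follows. Monte Carlo has the optimal exponent for $d\le3$. A KDE with one bandwidth has it for $d=4$ and $d=5$. From $d=6$ on, one bandwidth is insufficient, and we attain the exponent by combining several.

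Our estimator is a telescoping sum, as in multilevel Monte Carlo methods [18]. The idea of estimating each link of a chain separately appears in [19], and the balance of bias and variance for one linear functional goes back to [20] and earlier work. Fitting a density to estimated functionals is a minimum distance step; compare [21]. Our lower bounds use the customary local perturbations of a boundary [9, 22] and Barron's representation of waves by half-spaces [23].

Section 2 introduces the model and the estimators, and Section 3 states the three theorems. Section 4.1 contains auxiliary lemmas, and Section 4.2 contains the proofs of the theorems.

## 2. Mathematical Modelling

### 2.1. Optimization with probabilistic constraints

Let $\mathscr X$ be a subset of a Banach space $\mathscr V$ and let $f:\mathscr X\to\mathbb R$. Let $g(x,\xi)\le0$ be a finite or infinite system of inequalities, where $\xi$ is a random vector with density $\rho$ on $\mathbb R^d$. With $Q=[-1,1]^d$ we put
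$$M(x)=\{\xi\in Q: g(x,\xi)\le0\},\qquad p(x)=\int_{M(x)}\rho ,$$
and we assume that $M(x)$ is a Borel set. After scaling, the restriction to $Q$ changes nothing if $\xi$ is bounded or if the feasible realizations are uniformly bounded. The problem is
$$\min_{x\in\mathscr X} f(x)\quad\text{s.t.}\quad p(x)\ge\alpha ,\tag{$\mathrm P_\infty$}$$
where $\alpha\in(0,1)$. Its admissible set is denoted by $\mathscr A(\alpha)$.

A decision $\hat x$ is an **$\varepsilon$-solution** if
$$p(\hat x)\ge\alpha-\varepsilon\qquad\text{and}\qquad f(\hat x)\le f(x)\ \text{ for all }x\in\mathscr A(\alpha+\varepsilon).$$
The answer "infeasible" counts as an $\varepsilon$-solution exactly when $\mathscr A(\alpha+\varepsilon)$ is empty.

Replacing $p$ by an estimate $\hat p$ gives an approximated problem with admissible set $\hat{\mathscr A}(\alpha)$. If $\sup_x|\hat p(x)-p(x)|\le\varepsilon$, then
$$\mathscr A(\alpha+\varepsilon)\subseteq\hat{\mathscr A}(\alpha)\subseteq\mathscr A(\alpha-\varepsilon).\tag{2.1}$$
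The approximated optimal value then lies between the exact values at the levels $\alpha\pm\varepsilon$. Moreover, any answer of the approximated problem, be it a minimizer or "infeasible", is an $\varepsilon$-solution.

For $s>0$, the norm $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the derivatives up to order $\ell=\lceil s\rceil-1$ and of the $(s-\ell)$-Hölder constants of the derivatives of order $\ell$. Let $\mathscr D(s,L)$ be the set of probability densities on $\mathbb R^d$ with $\|\rho\|_{C^s}\le L$.

Throughout, $r>1$ and
$$q=\frac{d-1}{r}>1,\qquad w_j=2^{-j},\qquad \delta_j=w_j^{\,r},\qquad k_j=w_j^{\,1-d}=\delta_j^{-q}.$$
We write $\Gamma^t$ for the closed $t$-neighbourhood of a set $\Gamma$. We call $\Gamma$ **$A$-thin** if, whenever $0<t\le h$, its intersection with any ball of radius $h$ can be covered by $A(h/t)^{d-1}$ balls of radius $t$.

**Definition 2.1.** A family $\mathscr M$ of Borel subsets of $Q$ is **$r$-regular** with constant $A$ if, for each $j\ge0$, one can assign to every $M\in\mathscr M$ a Borel set $M_j\subseteq Q$ and an $A$-thin set $\Gamma_j$ such that

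1. $\partial M\cup(M\triangle M_j)\subseteq\Gamma_j^{A\delta_j}$;
2. the pair $(M_j,\Gamma_j)$ takes at most $\exp(Ak_j)$ values as $M$ ranges over $\mathscr M$.

By Lemma 4.1, the sets $M(x)$ form such a family in the following two situations.

* **Convex constraints ($r=2$).** Every $g_i(x,\cdot)$ is convex or quasiconvex. The number of inequalities is arbitrary, and $A$ depends only on $d$.
* **Smooth constraints.** There are $m$ inequalities, $\|g_i(x,\cdot)\|_{C^r}\le B$, and $|\nabla_\xi g_i|\ge1/B$ wherever $g_i=0$. Here $A$ depends only on $d,r,m,B$.

### 2.2. Kernel density estimation

Let $y_1,\dots,y_N$ be independent with density $\rho$, and let $P_N$ be their empirical measure. Fix an even function $K^0\in C_c^\infty$, supported in the ball of radius $1/2$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. We use the twicing kernel $K=2K^0-K^0*K^0$; see [24]. For $0<h\le1$ put $K_h=h^{-d}K(\cdot/h)$ and
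$$\hat\rho_h=\frac1N\sum_{l=1}^NK_h(\cdot-y_l),\qquad \rho_h=\mathbb E\hat\rho_h=\rho*K_h .$$
For $\rho\in\mathscr D(s,L)$, Taylor's formula gives
$$\|\rho-\rho*K^0_h\|_\infty+\|\rho-\rho_h\|_\infty\le Ch^s.\tag{2.2}$$

Our lower bounds cover two wider classes of estimators. A **linear approximation** has the form
$$\hat p(x)=\frac1N\sum_{l=1}^N\kappa\big(y_l,M(x)\big),\tag{2.3}$$
where $\kappa(y,\cdot)$ is a deterministic signed measure that depends measurably on $y$ and has total variation at most $\Lambda$. This includes Monte Carlo, histograms, and the KDE of $\rho$ with any bandwidth matrix and any kernel of $L^1$ norm at most $\Lambda$.

In [7, 8] the KDE is applied to the values $g(x,y_l)$ instead. For one inequality and a deterministic bandwidth independent of $x$, this **image space KDE** has the form
$$\hat p(x)=\frac1N\sum_{l=1}^N\Psi\big(g(x,y_l)\big),\qquad|\Psi|\le\Lambda ,\tag{2.4}$$
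with a Borel function $\Psi$. Both $\kappa$ and $\Psi$ may depend on $N$.

### 2.3. A multilevel estimator

Let $\mathscr M$ be $r$-regular, and put
$$h_j=(k_j/N)^{1/(2s+1)},\qquad I=\min\{j:\delta_j\le h_j\},\qquad J=\min\{j:w_j\le h_j\}.$$
Then $I\le J$. For $M\in\mathscr M$ we define
$$\hat P(M)=P_N(M_I)+\sum_{j=I+1}^{J}\int(1_{M_j}-1_{M_{j-1}})\,\hat\rho_{h_j}+\int(1_M-1_{M_J})\,\hat\rho_{h_J}.\tag{2.5}$$
A coarse version of the set is thus measured by Monte Carlo, and each refinement is measured by its own KDE. The bandwidth *increases* as the refinements become finer. Fine refinements are numerous, so an optimizer can use them to fit noise. They also have small volume, so strong smoothing causes little bias.

For convex sets, $M_j$ is given by the explicit formula (4.2) below, which involves only the distances from finitely many points to $M$.

## 3. Main Results

Recall that $d>r+1$. We put
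$$\gamma_1=\frac{s+1}{2s+1+q},\qquad\gamma_2=\frac{s+r}{2s+d},\qquad\gamma=\min\{\gamma_1,\gamma_2\}<\frac12 .$$
Cross-multiplication shows that $\gamma_2-\gamma_1$ has the sign of $1-s(q-2)$. Positive constants $c,C$, and those implied by $\asymp$, may depend on $d,r,s,L,A,K$ and, in Theorem 3.2, on $\alpha$. All statements are for sufficiently large $N$, with a threshold that depends only on these parameters and on $\Lambda$.

**Theorem 3.1.** *Let $\mathscr M$ be $r$-regular and let $\rho\in\mathscr D(s,L)$. With probability at least $1-1/N$,*
$$\sup_{M\in\mathscr M}\Big|\hat P(M)-\int_M\rho\Big|\le\varepsilon_N:=\begin{cases}CN^{-\gamma},& s(q-2)\ne1,\\ CN^{-\gamma}\log N,& s(q-2)=1.\end{cases}$$
*On this event, (2.1) holds with $\hat p(x)=\hat P(M(x))$ and $\varepsilon=\varepsilon_N$, simultaneously for all problems whose sets $M(x)$ belong to $\mathscr M$. There is also a density estimator $\tilde\rho\in\mathscr D(s,L)$ that satisfies $\sup_{M\in\mathscr M}|\int_M(\tilde\rho-\rho)|\le3\varepsilon_N$ on the same event.*

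The lower bound holds for one fixed problem. Write $\xi=(\xi',\xi_d)$ and let $\mathscr V=C([-1,1]^{d-1})$. Let $\mathscr X^*$ be the set of all $x\in\mathscr V$ with $\|x\|_{C^r}\le1/2$ that are, if $r\ge2$, also concave. Fix a density $\rho_1\in C_c^\infty((-1,1)^{d-1})$ that equals $1/2$ on $[-\frac12,\frac12]^{d-1}$, and consider
$$\min_{x\in\mathscr X^*}\ f(x)=\int x\rho_1\quad\text{s.t.}\quad p(x)\ge\alpha,\qquad g(x,\xi)=\xi_d-x(\xi').\tag{$\mathrm P^*$}$$
The set $\mathscr X^*$ is convex and compact, and $f$ is linear and monotone. The sets $M(x)$ form an $r$-regular family, and they are convex if $r\ge2$.

**Theorem 3.2.** *Let $\alpha\in(0,1)$ and $L\ge L_0(d,s,\alpha)$. For every measurable, possibly randomized method based on $N$ samples, there is a density $\rho\in\mathscr D(s,L)$, supported in $Q$, under which the method returns a $cN^{-\gamma}$-solution of $(\mathrm P^*)$ with probability at most $1/2$. Likewise, for every estimator $\hat p$ there is such a density under which $\sup_{x\in\mathscr X^*}|\hat p(x)-p(x)|>cN^{-\gamma}$ with probability at least $1/2$.*

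For the last theorem, put
$$\gamma_{\rm lin}=\gamma\quad\text{if }q\le2,\qquad\gamma_{\rm lin}=\frac{s+1}{2s+3+(q-2)\min\{r,s+1\}}\quad\text{if }q>2 .$$

**Theorem 3.3.**

*(a) Let $\mathscr M$ be $r$-regular, $\rho\in\mathscr D(s,L)$ and $h=N^{-\gamma_{\rm lin}/(s+1)}$. With probability at least $1-1/N$,*
$$\sup_{M\in\mathscr M}\Big|\int_M(\hat\rho_h-\rho)\Big|\le CN^{-\gamma_{\rm lin}},$$
*with an additional factor $\log N$ if $q=2$.*

*(b) Let $q>2$ and $L\ge L_0(d,s,\frac12)$. Then $\gamma_{\rm lin}<\gamma$. There is an $r$-regular family $\mathscr M^*$, consisting of convex sets if $r\ge2$, with the following property. For every linear approximation (2.3) there are $\rho\in\mathscr D(s,L)$, a level $\alpha$, and a problem with finitely many decisions and sets in $\mathscr M^*$ such that, with probability at least $1/2$, the answer of the approximated problem is not a $cN^{-\gamma_{\rm lin}}$-solution.*

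*(c) Under the assumptions of (b), the same failure occurs for every image space KDE (2.4), with $g$ as in $(\mathrm P^*)$ and finitely many decisions from $\mathscr X^*$. Here $\gamma_{\rm lin}$ can be replaced by $(s+1)/(q(s+1)+1)\le\gamma_{\rm lin}$.*

The first two theorems identify $N^{-\gamma}$ as the minimax rate, both for solving the problem and for estimating the probability function. A logarithmic gap remains only when $s(q-2)=1$. For $r=2$ they also give the minimax rate for estimating an $s$-Hölder density uniformly over the convex subsets of $Q$, in every dimension $d\ge4$.

The third theorem relates this rate to the speed of the KDE. Scheffé's lemma bounds the error of the probabilities by the $L^1$ error of the density, which has exponent $s/(2s+d)$. The probabilities converge faster than that, and the bandwidth in (a) is smaller than the usual choice $N^{-1/(2s+d)}$. For convex constraints with $d\ge6$ and $s\ge1$, the worst-case exponents are as follows.

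| Method | Exponent | $d=10,\ s=2$ |
|---|---|---|
| Monte Carlo (known) | $\frac{2}{d+1}$ | $2/11$ |
| Image space KDE | at most $\frac{2s+2}{(d-1)(s+1)+2}$ | at most $6/29$ |
| Best linear approximation | $\frac{s+1}{2s+d-2}$ | $1/4$ |
| Multilevel KDE (optimal) | $\min\big\{\frac{2s+2}{4s+d+1},\frac{s+2}{2s+d}\big\}$ | $2/7$ |

The estimator (2.5) is still a sample average. It escapes Theorem 3.3(b) because it is not additive in the set $M$.

## 4. Proof of the Main Results

We use the following three known results.

**(F1)** (Kolmogorov and Tikhomirov; see [9].) For $0<\delta\le1$, every subset of a ball of $C^r([-1,1]^{d-1})$ contains a $\delta$-net of itself in the supremum norm with at most $\exp(C\delta^{-q})$ elements.

**(F2)** (Bronshtein [25].) For $0<\delta\le1$, the nonempty closed convex subsets of $Q$ can be divided into at most $\exp(C\delta^{-(d-1)/2})$ groups of Hausdorff diameter at most $\delta$.

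**(F3)** (Yurinskii [26].) Let $X_l$ be independent centred random elements of a separable Banach space, with $\|X_l\|\le b$ and $\sum\mathbb E\|X_l\|^2\le V$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\Big\|\sum X_l\Big\|\le\mathbb E\Big\|\sum X_l\Big\|+C\big(\sqrt{Vt}+bt\big).$$
For real variables the expectation is at most $\sqrt V$, and this is Bernstein's inequality.

If $\Gamma$ is $A$-thin, then
$$|\Gamma^t\cap B(\xi,h)|\le C\,t\,h^{d-1}\qquad\text{for all }t,h>0.\tag{4.1}$$
For $t>h$ this is trivial. For $t\le h$ it follows by covering $\Gamma\cap B(\xi,3h)$ with balls of radius $t$. In the same way, $\Gamma^{Ah}\cap Q$ meets at most $Ch^{1-d}$ cubes of a grid of mesh $h\le1$.

### 4.1. Auxiliary lemmas

**Lemma 4.1.** *The Borel convex subsets of $Q$ form a $2$-regular family. The following families are $r$-regular:*

*(a) the sets $\{\xi\in Q:\pm\xi_i\le x(\xi_{-i})\}$ with $\|x\|_{C^r}\le B$, also with strict inequality, where $\xi_{-i}$ omits the coordinate $i$;*

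*(b) the unions or intersections of a bounded number of sets from $r$-regular families;*

*(c) the sets $\{\xi\in Q:G(\xi)\le0\}$, where $\|G\|_{C^r(\mathbb R^d)}\le B$ and $|\nabla G|\ge1/B$ on $\{G=0\}$.*

*Proof of Lemma 4.1.* For convex sets we adapt a device of Dudley [27]. The empty set needs no approximation, so let $M\neq\emptyset$. Put $w=w_j$ and $\delta=w^2$. Let $Z$ be a $w$-net of the sphere of radius $3\sqrt d$ with $|Z|\le Ck_j$. Using open balls, define
$$M_j=Q\setminus\bigcup_{z\in Z}B(z,R_z),\qquad R_z=\delta\,\lfloor\operatorname{dist}(z,M)/\delta\rfloor.\tag{4.2}$$
Clearly $\overline M\subseteq M_j$. Let $\xi\in Q$ satisfy $\operatorname{dist}(\xi,M)>2\delta$, and let $n$ be the unit vector pointing from its nearest point in $\overline M$ to $\xi$. Choose $z\in Z$ within distance $w$ of the point where the ray $\xi+\mathbb R_+n$ meets the sphere. Then $\langle z-\xi,n\rangle\ge1$, and the component of $z-\xi$ orthogonal to $n$ has length at most $w$. By the supporting hyperplane with normal $n$,
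$$|z-\xi|\le\langle z-\xi,n\rangle+\delta/2\le\operatorname{dist}(z,M)-\operatorname{dist}(\xi,M)+\delta/2<R_z .$$
Hence $\overline M\subseteq M_j\subseteq M^{2\delta}$.

Within one group of (F2), each $R_z$ takes at most two values. So $M_j$ takes at most $\exp(Ck_j)$ values. For each value fix a closed convex set $M'$ that produces it, and put $\Gamma_j=\partial M'$. The Hausdorff distance of $\overline M$ and $M'$ is at most $2\delta$. By comparison of support functions, a point farther than $2\delta$ from $\partial M'$ is interior to both sets or exterior to both. Together with $M'\subseteq M_j\subseteq(M')^{2\delta}$, this gives $\partial M\cup(M\triangle M_j)\subseteq\Gamma_j^{2\delta}$.

Finally, $\partial M'\cap B(\xi,h)$ lies in the image of the sphere $\partial B(\xi,2h)$ under the nearest point projection onto $M'\cap\overline{B(\xi,h)}$. This projection is $1$-Lipschitz, so $\partial M'$ is thin.

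For (a), replace $x$ by a point of the $\delta_j$-net in (F1), and let $\Gamma_j$ be the union of its graph and $\partial Q$. Lipschitz graphs are thin. For (b), apply the same set operation to the sets $M_j$ and take the union of the sets $\Gamma_j$.

For (c), divide $Q$ into closed subcubes whose side is small in terms of $d,r,B$. If $G$ vanishes somewhere on a subcube, then one partial derivative is bounded away from zero on a much larger concentric cube, because $\nabla G$ is uniformly Hölder continuous. By the implicit function theorem, the set has the form (a) on this subcube, with a bounded $C^r$ norm. Every other subcube is contained in the set or disjoint from it. Now apply (a) on the subcubes, and then (b). □

For the next lemma put $\bar k_j=k_j+\log N$, $\mu_j(h)=\min\{1,\delta_j/h\}$, $\mu_j(0)=1$, and
$$E_j(h)=\sqrt{\frac{\bar k_j\,\delta_j\,\mu_j(h)}{N}}+\frac{\bar k_j\,\mu_j(h)}{N}.$$
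We also write $\Delta_j=1_{M_j}-1_{M_{j-1}}$, where $M_{-1}=\emptyset$.

**Lemma 4.2.** *Let $\mathscr M$ be $r$-regular, $\rho\in\mathscr D(s,L)$, $j\ge0$ and $0<h\le1$. Each of the following bounds holds, simultaneously for all $M\in\mathscr M$, with probability at least $1-N^{-2}$:*

*(a) $\big|\int\Delta_j\,dP_N-\int\Delta_j\rho\big|\le CE_j(0)$;*

*(b) $\big|\int\Delta_j(\hat\rho_h-\rho_h)\big|\le CE_j(h)$;*

*(c) $\int_{M\triangle M_j}|\hat\rho_h-\rho_h|\le CE_j(h)$, provided that $\delta_j\le h$ and $k_j\ge\min\{Nh,h^{1-d}\}$.*

*Proof of Lemma 4.2.* The quantity in (b) is the deviation of the sample mean of $\varphi=\Delta_j*K_h$ from its expectation. By (4.1),
$$\|\Delta_j\|_1\le C\delta_j,\qquad\|\varphi\|_1\le C\delta_j,\qquad\|\varphi\|_\infty\le C\mu_j(h).$$
Hence $\int\varphi^2\rho\le C\delta_j\mu_j(h)$. There are at most $\exp(2Ak_j)$ functions $\Delta_j$. So (b) follows from (F3) with $t=C\bar k_j$ and a union bound. Taking $\varphi=\Delta_j$ gives (a).

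For (c), fix one value of $\Gamma_j$. Let $\mathscr C$ be the set of grid cubes of side $h$ that meet $\Gamma_j^{A\delta_j}\cap Q$, so that $|\mathscr C|\le Ch^{1-d}$. For continuous functions on the union of these cubes, define the norm
$$\|F\|=\delta_jh^{d-1}\sum_{R\in\mathscr C}\sup_R|F|.$$
By (4.1), $\int_{M\triangle M_j}|F|\le C\|F\|$ for every $M$ with this value of $\Gamma_j$.

Let $F=\hat\rho_h-\rho_h$. The first and second moments of the summands give, for every multi-index $\lambda$ with $|\lambda|\le d$,
$$h^{|\lambda|}\,\mathbb E|\partial^\lambda F(\xi)|\le C\min\{1,(Nh^d)^{-1/2}\}\le C\sqrt{k_j/(Nh)} .$$
The Sobolev inequality $\sup_R|F|\le C\sum_{|\lambda|\le d}h^{|\lambda|-d}\int_R|\partial^\lambda F|$ therefore implies
$$\mathbb E\|F\|\le C\delta_j\sqrt{k_j/(Nh)}\le CE_j(h).$$
The summand $N^{-1}K_h(\cdot-y_l)$ has norm at most $C\delta_j/(Nh)$, and this norm is nonzero with probability at most $C|\mathscr C|h^d\le Ch$. After centring, (F3) applies with $b=C\delta_j/(Nh)$ and $V=C\delta_j^2/(Nh)$. We take $t=C\bar k_j$ and a union bound over the values of $\Gamma_j$. □

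We now construct the objects used in the lower bounds. Let $c_\alpha=\min\{\alpha,1-\alpha\}$. Choose a density $\rho_2\in C_c^\infty((-1,1))$ that equals $c_\alpha$ on $[-\frac12,\frac12]$ and has mass $\alpha$ on $(-1,0)$. Put $\rho_0(\xi)=\rho_1(\xi')\rho_2(\xi_d)$ and $L_0=\|\rho_0\|_{C^s}+1$. Then $\rho_0$ is constant on $Q'=[-\frac12,\frac12]^d$, and
$$\int_{M(x)}\rho_0=\alpha+c_\alpha f(x)\qquad\text{for }x\in\mathscr X^*.\tag{4.3}$$

Fix a nonzero function $\beta\in C_c^\infty((0,1)^{d-1})$ with $\int\beta=0$ and $|\beta|\le1$. Fix $v\in C_c^\infty((-2,2))$ with $0\le v\le1$ and $v=1$ on $[-1,1]$. Let $w$ and $h$ be small, with $\delta:=w^r\le h$. Choose $k\asymp w^{1-d}$ disjoint cubes $e_i+(0,w)^{d-1}$ in $[-\frac14,\frac14]^{d-1}$, and put $\beta_i=\beta((\cdot-e_i)/w)$. For $\sigma\in\{-1,1\}^k$ define
$$x_0(\xi')=c_1w^{(r-2)_+}\Big(\int|\eta|^2\rho_1(\eta)\,d\eta-|\xi'|^2\Big),\qquad x_\sigma=x_0+c_2\delta\sum_i\sigma_i\beta_i,$$
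$$u_i(\xi)=\beta_i(\xi')\,v\Big(\frac{\xi_d-x_0(\xi')}{h}\Big),\qquad D=c_2\,\delta\,k\,w^{d-1}\int\beta^2\asymp\delta .$$

**Lemma 4.3.** *For suitable small constants $c_1,c_2>0$, the following statements hold.*

*(a) If $|z|_\infty\le1/8$, then $x_\sigma^z:=x_\sigma(\cdot-z')+z_d$ belongs to $\mathscr X^*$, and $f(x_\sigma^z)$ does not depend on $\sigma$. Moreover, $f(x_\sigma)=0$.*

*(b) We have $\int u_i=0$ and $|u_i|\le1_{R_i}$, with disjoint sets $R_i\subseteq[-\frac14,\frac14]^d$ of volume $4hw^{d-1}$.*

*(c) If $|t|\le h/2$, then $\int_{M(x_\sigma-t)}u_i=\sigma_iD/k$.*

*(d) If $h\le w$, then $\|\sum_i\sigma_iu_i\|_{C^s}\le Ch^{-s}$, and the Fourier transform of $u_i$ satisfies*
$$\int|\mathcal Fu_i(\eta)|(1+|\eta|)^{s+1}d\eta\le Ch^{-s-1}.$$

*Proof of Lemma 4.3.* The functions $\beta_i$ have disjoint supports. Hence $\delta\sum\sigma_i\beta_i$ has a bounded $C^r$ norm and a Hessian bounded by $Cw^{r-2}$. Choosing first $c_1$ and then $c_2\le1/2$ small makes $\|x_\sigma\|_{C^r([-2,2]^{d-1})}\le1/16$ and, if $r\ge2$, makes $x_\sigma$ concave. The shifted functions $\beta_i$ have integral zero and are supported where $\rho_1$ is constant. This proves (a).

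Statement (b) follows from Fubini's theorem. For (c), note that $|c_2\delta\sigma_i\beta_i-t|\le h$. The integral therefore equals
$$\int\beta_i\Big(h\int_{-\infty}^0v+c_2\delta\sigma_i\beta_i-t\Big)d\xi'=\sigma_iD/k .$$

For (d), let $\ell_i$ be the affine function tangent to $x_0$ at $e_i$, and let $T_i\xi=\big((\xi'-e_i)/w,\ (\xi_d-\ell_i(\xi'))/h\big)$. Then $u_i=W\circ T_i$, where
$$W(\zeta)=\beta(\zeta')\,v\big(\zeta_d+c_1w^{\max\{r,2\}}h^{-1}|\zeta'|^2\big).$$
Since $w^{\max\{r,2\}}\le h$, the support and every derivative of $W$ are bounded independently of $w$ and $h$. The linear part $S_i$ of $T_i$ has norm at most $C/h$. So $|\partial^\lambda u_i|\le C_\lambda h^{-|\lambda|}$, and the first bound follows by interpolation. By a change of variables, the Fourier integral equals $\int|\mathcal FW(\eta)|(1+|S_i^\top\eta|)^{s+1}d\eta$, which gives the second bound. □

**Lemma 4.4.** *Let $y_1,\dots,y_N$ be independent with law $P$. Suppose that $|u|\le1_R$, $\int u\,dP=0$ and $\pi=P(R)>0$. On an enlarged probability space there is a random sign $\sigma$ such that*
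$$\mathbb E[\sigma\varphi(y_l)]=\theta\int\varphi u\,dP$$
*for every $l$ and every bounded Borel function $\varphi$. Here $\theta$ depends only on $N$ and $\pi$, and $\theta\ge(1+3N\pi)^{-1/2}$.*

*Proof of Lemma 4.4.* Given the sample, draw independent variables $\zeta_l\in\{-1,0,1\}$ that equal $\pm1$ with probability $(1_R(y_l)\pm u(y_l))/2$. Unconditionally they are independent and symmetric, with $\mathbb E\zeta_l^2=\pi$. Let $\sigma$ be the sign of $S=\sum\zeta_l$, where ties are decided by a fair coin. By symmetry, $\mathbb E[\sigma\mid y_l,\zeta_l]=\theta\zeta_l$ for some $\theta=\theta(N,\pi)$. This proves the identity. By Hölder's inequality,
$$N\pi\theta=\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{(N\pi)^{3/2}}{(N\pi+3N^2\pi^2)^{1/2}} .\qquad\square$$

### 4.2. Proof of the main results

*Proof of Theorem 3.1.* By the definitions of $I$ and $J$,
$$\delta_I\asymp h_I\asymp N^{-1/(2s+1+q)},\qquad w_J\asymp h_J\asymp N^{-1/(2s+d)} .$$
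In particular $J\le C\log N$, $k_I\ge\log N$ and $h_J\le1$. We apply Lemma 4.2(a) for $j\le I$, and Lemma 4.2(b) with $h=h_j$ for $I<j\le J$. We also apply Lemma 4.2(c) with $j=J$ and $h=h_J$, which is allowed because $\delta_J\le w_J\le h_J$ and $k_J\ge h_J^{1-d}$. All these bounds hold together with probability at least $1-1/N$. We compare (2.5) term by term with
$$1_M=\sum_{j\le I}\Delta_j+\sum_{I<j\le J}\Delta_j+(1_M-1_{M_J}).$$

Since $q>1$, the numbers $k_j\delta_j=\delta_j^{1-q}$ grow geometrically. Also $k_I/N\asymp\delta_I^{2s+1}$. The error of the Monte Carlo term is therefore at most
$$C\sum_{j\le I}E_j(0)\le C\Big(\sqrt{\frac{k_I\delta_I}{N}}+\frac{k_I}{N}+\frac{\log N}{\sqrt N}\Big)\le CN^{-\gamma_1}.$$

For $I\le j\le J$ we have $\delta_j\le h_j$ and $k_j/(Nh_j)=h_j^{2s}$, so that $E_j(h_j)\le C\delta_jh_j^s$. By (2.2) and (4.1), the bias of the term with index $j$ is also at most $C\delta_jh_j^s$. The last term of (2.5) obeys both bounds with $j=J$. The total error is thus at most
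$$CN^{-\gamma_1}+C\sum_{j=I}^J\delta_jh_j^s,\qquad\text{where}\quad\delta_jh_j^s=N^{-s/(2s+1)}\,\delta_j^{\,1-qs/(2s+1)} .$$
The sum is geometric. Its first term has order $N^{-\gamma_1}$ and its last term has order $N^{-\gamma_2}$. Its ratio differs from one unless $s(q-2)=1$, and it has at most $C\log N$ terms. This proves the bound $\varepsilon_N$, and hence (2.1).

For the last assertion, fix a sequence in $\mathscr D(s,L)$ that is dense with respect to $L^1(Q)$. Let $\tilde\rho$ be its first member with $\sup_M|\int_M\tilde\rho-\hat P(M)|\le2\varepsilon_N$, or a fixed member if there is none. The supremum reduces to a countable one, because $(M_I,\dots,M_J)$ takes finitely many values and the remaining terms are continuous in $1_M\in L^1(Q)$. So $\tilde\rho$ is measurable. On the event above a suitable member exists, and the triangle inequality gives the bound $3\varepsilon_N$. □

*Proof of Theorem 3.2.* We use the construction preceding Lemma 4.3 with one of two choices:

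* Case 1: $h=\delta=N^{-1/(2s+1+q)}$.
* Case 2: $h=w=N^{-1/(2s+d)}$. This case is used only if $q>2$.

In both cases $\delta\le h\le w$ and $Nh^{2s+1}\asymp k$. The product $h^s\delta$ equals $N^{-\gamma_1}$ in Case 1 and $N^{-\gamma_2}$ in Case 2. Since $\gamma_2<\gamma_1$ implies $q>2$, it suffices to prove a lower bound of order $h^s\delta$ in each case.

Let $a=c_3h^s$, where $c_3$ is small and will be fixed last. By Lemma 4.3, the functions $\rho_\sigma=\rho_0+a\sum_i\sigma_iu_i$ belong to $\mathscr D(s,L)$. Put $U_i(x)=\int_{M(x)}u_i$. By (4.3), the probability function under $\rho_\sigma$ is
$$p_\sigma(x)=\alpha+c_\alpha f(x)+a\sum_i\sigma_iU_i(x).$$

*Step 1: an accurate solution is correlated with $\sigma$.* Let $t=aD/(2c_\alpha)$, which is at most $h/2$ for large $N$. By Lemma 4.3(a) and (c), the decision $x_\sigma-t$ has cost $-t$ and probability $\alpha+aD/2$. Put $\varepsilon=aD/4\asymp h^s\delta$. Any $\varepsilon$-solution is then a decision $\hat x$ with $f(\hat x)\le-t$ and $p_\sigma(\hat x)\ge\alpha-\varepsilon$. Consequently
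$$\sum_i\sigma_iU_i(\hat x)\ge D/4.\tag{4.4}$$

*Step 2: coarse features of the decision do not suffice.* Let $\sigma$ be uniformly distributed. We claim that there are Borel functions $\bar U_i$ on $\mathscr X^*$ and a constant $T$, independent of $c_3$ and $N$, such that
$$|U_i-\bar U_i|\le\frac{TD}{k},\qquad\mathbb P\Big(\sup_x\sum_i\sigma_i\bar U_i(x)>\frac D8\Big)\le\frac14.\tag{4.5}$$
In Case 1 we take $\bar U_i=0$, because $|U_i|\le4hw^{d-1}\le CD/k$.

In Case 2, let $x^{(j)}$ be the first point of the $\delta_j$-net of $\mathscr X^*$ from (F1) that lies within $\delta_j$ of $x$. For $j=0$ we take $x^{(0)}\equiv-1/2$, so that $U_i(x^{(0)})=0$. We have $|U_i(x)-U_i(\tilde x)|\le w^{d-1}\|x-\tilde x\|_\infty$. Hoeffding's inequality and a union bound show that, with probability at least $3/4$,
$$\sum_i\sigma_i\big(U_i(x^{(j)})-U_i(x^{(j-1)})\big)\le C\delta_j\sqrt{k_j/k}\qquad\text{for all }x\text{ and all }j\ge1 .$$
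Since $q>2$ and $k\asymp\delta^{-q}$, the sum of these bounds over $j\le n$ is at most $C\delta(\delta_n/\delta)^{1-q/2}$. Choose $n$ with $T_0\le\delta_n/\delta<2^rT_0$, where the constant $T_0$ is so large that this sum is at most $D/8$. Then $\bar U_i(x)=U_i(x^{(n)})$ satisfies (4.5).

*Step 3: the sample contains too little information.* Let $F$ be the event that the method returns a decision $\hat x$ with $\sum_i\sigma_i(U_i-\bar U_i)(\hat x)\ge D/8$. Let $\Pi$ be the joint law of $\sigma$, a sample from $\rho_\sigma$, and the output. Let $\Pi_0$ be the corresponding law when the sample is drawn from $\rho_0$. Under $\Pi_0$ the output is independent of $\sigma$, so Hoeffding's inequality gives
$$\Pi_0(F)\le\exp\big(-k/(128T^2)\big).$$
The Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\Pi\,\|\,\Pi_0)\le N\max_\sigma\int_{Q'}\frac{(\rho_\sigma-\rho_0)^2}{\rho_0}\le CNa^2h\le Cc_3^2k .$$
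By the data processing inequality,
$$\Pi(F)\le\frac{128T^2\,(Cc_3^2k+\log2)}{k}\le\frac14$$
for small $c_3$ and large $N$. Together with (4.4) and (4.5), this bounds the average probability of success by $1/2$. So the bound holds for at least one $\sigma$.

Finally, suppose that an estimator $\hat p$ had uniform error at most $\varepsilon/3$ with probability greater than $1/2$ under every $\rho_\sigma$. Select the first $\tilde\sigma$ for which $|\hat p-p_{\tilde\sigma}|\le\varepsilon/3$ on a fixed countable dense subset of $\mathscr X^*$. Solve $(\mathrm P^*)$ for $\rho_{\tilde\sigma}$, which is possible by compactness and continuity. By (2.1), the answer is an $\varepsilon$-solution with probability greater than $1/2$. This is a contradiction. □

*Proof of Theorem 3.3.* **(a)** By the form of the twicing kernel,
$$\int_M(\rho-\rho_h)=\int(1_M-1_M*K_h^0)(\rho-\rho*K_h^0).$$
The first factor is bounded and vanishes outside $(\partial M)^h$. This set has volume at most $Ch$, by (4.1) and Definition 2.1 with $\delta_j\le h$. So the bias is at most $Ch^{s+1}=CN^{-\gamma_{\rm lin}}$.

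Let $n$ be the smallest index with $k_n\ge\min\{Nh,h^{1-d}\}$. Our choice of $h$ satisfies $Nh^{q+1}\ge1$, which gives $\delta_n\le h$. Apply Lemma 4.2(b) for $j\le n$ and Lemma 4.2(c) for $j=n$. Since $\bar k_j\le CNh$, the first term of $E_j(h)$ dominates the second. With probability at least $1-1/N$, the stochastic error is therefore at most
$$\frac{C\log N}{\sqrt N}+C\sum_{\delta_j\ge h}\sqrt{\frac{\delta_j^{1-q}}{N}}+C\sum_{\delta_n\le\delta_j<h}\sqrt{\frac{\delta_j^{2-q}}{Nh}} .$$
If $q<2$, both sums are at most $C\sqrt{h^{1-q}/N}=Ch^{s+1}$. If $q=2$, a factor $\log N$ is added. If $q>2$, put $\nu=\min\{r,s+1\}$. Then
$$Nh=h^{-2(s+1)-(q-2)\nu},\qquad\delta_n\asymp\max\{(Nh)^{-1/q},h^r\}=h^\nu .$$
Both sums are now at most $C\sqrt{\delta_n^{2-q}/(Nh)}\le Ch^{s+1}$. This proves (a).

**(b) and (c).** We first check that $\gamma_{\rm lin}<\gamma$. Since $\min\{r,s+1\}>1$, we have $\gamma_{\rm lin}<\gamma_1$. It remains to compare with $\gamma_2$ when $s(q-2)>1$. If $s+1\le r$, then $\gamma_{\rm lin}<1/q<\gamma_2$. Otherwise $\gamma_{\rm lin}=(s+1)/(2s+d+2-2r)$, and $\gamma_{\rm lin}<\gamma_2$ is equivalent to $d>2r$, which holds.

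Let $\mathscr M^*$ consist of the sets $M(x)$ with $x\in\mathscr X^*$ and of the sets $H\cap Q'$, where $H$ is an open or closed half-space. This family is $r$-regular by Lemma 4.1. In (c) we use only the sets $M(x)$. In both parts the estimate for a set $M$ is the sample mean of a function $\varphi_M$ with $|\varphi_M|\le\Lambda$, and we denote it by $\hat p(M)$.

Let $\rho_0$ be the density constructed above for the level $1/2$, so that $\rho_0=1/4$ on $Q'$. Put $\nu=\min\{r,s+1\}$ in (b) and $\nu=s+1$ in (c). We use Lemma 4.3 with
$$h=N^{-1/(2s+3+(q-2)\nu)},\qquad\delta=w^r=h^\nu ,$$
and we put $\varepsilon=c_4h^{s+1}$ with a small constant $c_4$. This $\varepsilon$ has the order claimed in each part. We have $\delta\le h$, and in (b) also $h\le w$. Furthermore, $\varepsilon\sqrt N\to\infty$ and
$$Nw^{d-1}h=h^{2\nu-2s-2}\ge1.\tag{4.6}$$

*Step 1: reduction to an expectation.* Suppose that under some $\rho\in\mathscr D(s,L)$, supported in $Q$, finitely many of our sets have the same probability $\alpha_0\in[\frac1{16},\frac78]$ and satisfy
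$$\big|\mathbb E\max_M\hat p(M)-\alpha_0\big|>3\varepsilon.\tag{4.7}$$
Take these sets as the decisions, with $f\equiv0$. By the Efron–Stein inequality, the maximum has variance at most $2\Lambda^2/N=o(\varepsilon^2)$. So it lies within $\varepsilon$ of its mean with probability at least $1/2$.

If the difference in (4.7) is positive, take $\alpha=\alpha_0+2\varepsilon$. On this event the approximated problem returns a decision whose probability is $\alpha-2\varepsilon$. If the difference is negative, take $\alpha=\alpha_0-2\varepsilon$. The answer is then "infeasible", although every decision has probability $\alpha+2\varepsilon$. In either case the assertion follows. We therefore assume that (4.7) never occurs, and we derive a contradiction.

*Step 2: the bias is small.* Let $M$ be one of our sets, with $\int_M\rho_0\in[\frac18,\frac34]$. Apply the assumption to this single set under $\rho_0$ and under $(\rho_0+u)/(1+\int u)$, where $u$ is supported in $Q'$ and has a small fixed $C^s$ norm. By subtraction and homogeneity,
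$$\Big|\int(\varphi_M-1_M)\,u\Big|\le C\varepsilon\|u\|_{C^s}\tag{4.8}$$
for all real or complex $u$ supported in $Q'$. By (4.3), this covers every $M(x)$. In (b) it covers the sets $H\cap Q'$ of volume at least $1/2$, including $Q'$ itself. By additivity and complementation it then covers every $H\cap Q'$.

*Step 3: a decision that follows the noise.* Put
$$t_i=\tfrac12\big(1_{\{\xi_d\le x_0+c_2\delta\beta_i\}}-1_{\{\xi_d\le x_0-c_2\delta\beta_i\}}\big).$$
Then $\|t_i\|_1\le\delta w^{d-1}$, and $\int t_iu_i=D/k$ by Lemma 4.3(c). For $|z|_\infty\le1/8$ write $t_i^z=t_i(\cdot-z)$ and $u_i^z=u_i(\cdot-z)$. Under $\rho_0$, the sets $M(x_\sigma^z)$ have a common probability $\alpha_z\in[\frac14,\frac34]$.

The functions $\beta_i$ have disjoint supports, so
$$\varphi_{M(x_\sigma^z)}=\bar\varphi^z+\sum_i\sigma_i\varphi_i^z ,$$
where $\bar\varphi^z$ is the average over all $\sigma$. In (b), $\varphi_i^z(y)=\int t_i^z(\xi)\,\kappa(y,d\xi)$. In (c) we need only $z=0$, and
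$$\varphi_i^0(y)=\tfrac12\big[\Psi(y_d-x_0(y')-c_2\delta\beta_i(y'))-\Psi(y_d-x_0(y')+c_2\delta\beta_i(y'))\big].$$

Draw the sample from $\rho_0$, and choose each $\sigma_i$ by Lemma 4.4 with $u=u_i^z$ and $\pi=w^{d-1}h$. Our assumption, applied to each single set, gives $\int\bar\varphi^z\rho_0\ge\alpha_z-3\varepsilon$. Hence
$$\mathbb E\max_\sigma\hat p\big(M(x_\sigma^z)\big)\ge\alpha_z-3\varepsilon+\frac\theta4\Big(D+\sum_iB_i(z)\Big),\qquad B_i(z)=\int(\varphi_i^z-t_i^z)\,u_i^z.\tag{4.9}$$
By (4.6), $\theta D\ge ch^{s+1}$. In Steps 4 and 5 we find a point $z$ with
$$\sum_iB_i(z)\ge-C\varepsilon\,\delta\,h^{-s-1}=-Cc_4\delta.\tag{4.10}$$
For small $c_4$ this is at least $-D/2$, and the right-hand side of (4.9) exceeds $\alpha_z+3\varepsilon$. This is the desired contradiction.

*Step 4: proof of (4.10) in part (b).* For a bounded Borel function $G$ on $Q'\times Q'$, put
$$\mathcal B(G)=\int_{Q'}\Big(\int_{Q'}G(\xi,y)\,\kappa(y,d\xi)-G(y,y)\Big)dy .$$
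Let $\chi_1\in C_c^\infty$ be supported in $Q'$ and equal to one on $[-\frac38,\frac38]^d$. For $\omega\ne0$ and $\xi\in Q'$,
$$e^{\mathrm i\omega\cdot\xi}=e^{\mathrm i|\omega|\sqrt d}-\int_{-\sqrt d}^{\sqrt d}\mathrm i|\omega|e^{\mathrm i|\omega|t}\,1_{\{\omega\cdot\xi\le|\omega|t\}}\,dt .$$
So (4.8), applied to half-spaces, yields for all $\omega,\eta\in\mathbb R^d$
$$\big|\mathcal B\big(e^{\mathrm i\omega\cdot\xi}\chi_1(y)e^{\mathrm i\eta\cdot y}\big)\big|\le C\varepsilon(1+|\omega|)(1+|\eta|)^s.\tag{4.11}$$

Let $\chi$ be a smooth probability density supported in $[-\frac18,\frac18]^d$, and put
$$G_i(\xi,y)=\int\chi(z)\,t_i(\xi-z)\,u_i(y-z)\,dz .$$
Then $\int\chi B_i=\mathcal B(G_i)$. The function $G_i$ is continuous and supported in $[-\frac38,\frac38]^{2d}$. Its Fourier transform $\mathcal F\chi(\omega+\eta)\,\mathcal Ft_i(\omega)\,\mathcal Fu_i(\eta)$ is integrable, so Fourier inversion holds at every point. Moreover, $|\mathcal Ft_i|\le\delta w^{d-1}$ and
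$$\int|\mathcal F\chi(\omega+\eta)|(1+|\omega|)\,d\omega\le C(1+|\eta|).$$
Since $G_i=\chi_1(y)G_i$, we obtain from (4.11) and Lemma 4.3(d) that
$$\Big|\int\chi B_i\Big|\le C\varepsilon\,\delta w^{d-1}\int|\mathcal Fu_i(\eta)|(1+|\eta|)^{s+1}d\eta\le C\varepsilon\,\delta w^{d-1}h^{-s-1}.$$
Summation over $i$ shows that (4.10) holds on average with respect to $\chi$, and hence for some $z$.

*Step 5: proof of (4.10) in part (c).* Put $\psi=\Psi-1_{(-\infty,0]}$. Apply (4.8) to the decision $x\equiv0$, with $u$ equal to a fixed smooth density in $\xi'$ times a function $V(\xi_d)$. This gives $|\int\psi V|\le C\varepsilon\|V\|_{C^s}$ for every $V$ supported in $[-\frac12,\frac12]$. A change of variables shows that
$$B_i(0)=\int\beta_i(y')\int\psi(t)\,V_{y'}(t)\,dt\,dy',$$
where, with $\tau=c_2\delta\beta_i(y')$,
$$V_{y'}(t)=\frac12\Big[v\Big(\frac{t+\tau}h\Big)-v\Big(\frac{t-\tau}h\Big)\Big]=\frac1{2h}\int_{-\tau}^{\tau}v'\Big(\frac{t+t'}h\Big)dt' .$$
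Thus $\|V_{y'}\|_{C^s}\le C\delta h^{-s-1}$ and $|B_i(0)|\le C\varepsilon\,\delta w^{d-1}h^{-s-1}$. Summation over $i$ gives (4.10) with $z=0$. □

## 5. Conclusions

For constraints that are convex or smooth in the uncertainty, with feasible realizations in a fixed cube, an $s$-Hölder density and $d>r+1$, the best worst-case accuracy from $N$ samples has the exponent $\gamma$. The upper bound does not depend on the decision space or the objective. For convex constraints it does not depend on the number of inequalities either. An undersmoothed KDE attains this exponent when $d\le2r+1$. In higher dimensions no linear approximation does, while the multilevel estimator (2.5) does.

Several questions remain open. There is a logarithmic gap in Theorem 3.1 when $s(q-2)=1$, and in Theorem 3.3(a) when $q=2$. Our bandwidths require knowledge of $s$, and the lower bounds of Theorem 3.3 do not cover bandwidths that depend on the data or on the decision. Rates for the distance between optimal decisions would need a growth condition, under which faster convergence may be possible. Finally, the results concern the number of samples, and the cost of solving the approximated problem globally is not addressed.
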